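\documentclass[a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cR}{\mathcal{R}}

\title{Optimal Stability-Based Generalization Bounds for\\ Nonconvex and Nonsmooth Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In weakly convex learning, generalization is measured by the gap between the gradients of the empirical and population Moreau envelopes. Lei (2023) bounded this gap by the argument stability $\epsilon$ of the algorithm. In this paper, we determine its worst-case size, up to absolute constants, for every sample size $n$, every $\epsilon$ and every failure probability $\delta\le e^{-3}$. For $G$-Lipschitz and $\rho$-weakly convex losses, the answer is
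\[
\min\Big\{G,\ G\sqrt{\log(1/\delta)/n}+\sqrt{G\rho\epsilon}+G^{1/3}\big(\rho\epsilon\log(1/\delta)\big)^{2/3}\Big\}.
\]
This removes an $n^{-1/4}$ term, a logarithmic factor and a boundedness assumption from Lei's high-probability bound. It also improves the term $\sqrt{G\rho\epsilon\log(1/\delta)}$ that follows from the recent optimal inequalities for uniform stability: the confidence level does not multiply $\sqrt\epsilon$ at all. We further show that the rate $\sqrt{\epsilon}$ in expectation improves to $\epsilon^{(1+\alpha)/2}$ for losses with $\alpha$-H\"older gradients, again with a matching lower bound. Finally, we apply the results to multi-pass stochastic gradient descent.
\end{abstract}

\section{Introduction}

Many loss functions in machine learning are neither convex nor smooth, but become convex after a quadratic is added. For these weakly convex problems, the standard measure of stationarity is the gradient of the Moreau envelope \citep{DD19}. An optimization algorithm only sees the empirical risk. To judge its output on new examples, one has to control the distance $\Gamma$ between the envelope gradients of the empirical and population risks at that output.

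Lei \citep{Lei23} connected $\Gamma$ to algorithmic stability. Suppose that the losses are $G$-Lipschitz and $\rho$-weakly convex, and that replacing one of the $n$ examples moves the output by at most $\epsilon$. Lei proved
\begin{equation}\label{lei-exp}
\E[\Gamma]\le 4G/\sqrt n+\sqrt{32G\rho\epsilon}.
\end{equation}
If the loss at the output is also $O(1)$, then with probability at least $1-e^{-p}$,
\begin{equation}\label{lei-hp}
\Gamma=O\Big(\big(G/\sqrt n+\sqrt{G\rho\epsilon}\big)\sqrt{p\log n}+(\rho^2p/n)^{1/4}\Big).
\end{equation}
These are Theorems 4.6 and 4.8 in the arXiv version of \citep{Lei23}, which gives no lower bounds. The right side of \eqref{lei-hp} decays no faster than $n^{-1/4}$, even if $\epsilon=0$.

The proof of \eqref{lei-hp} uses a concentration inequality for uniformly stable algorithms, whose optimal form is now known \citep{NN26a,NN26b}. That form leads to $\Gamma=O(G\sqrt{p/n}+\sqrt{G\rho\epsilon p})$; see Remark~\ref{rem:main}. One might expect this to be the final answer, but we show that $\Gamma$ has a lighter tail. Our contributions are the following.

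\begin{enumerate}[label=(\alph*),wide,labelindent=0pt]
\item We prove that $\Gamma=O\big(G\sqrt{p/n}+\sqrt{G\rho\epsilon}+G^{1/3}(\rho\epsilon p)^{2/3}\big)$ with probability at least $1-e^{-p}$. The assumptions are those of \eqref{lei-hp} without boundedness.
\item We show that all three terms are necessary, already for convex losses and deterministic algorithms. In particular, \eqref{lei-exp} has the right order for general Lipschitz losses whenever $\rho\epsilon\le G$.
\item We strengthen \eqref{lei-exp} in two ways. Under its own assumptions, we add a sub-Gaussian tail. Under mean-square stability, we find the optimal dependence on the modulus of continuity of the subgradients. For $L$-smooth losses with $L\ge\rho$, the stability term becomes $\sqrt{L\rho}\,\epsilon$.
\item We derive high-probability bounds on $\Gamma$ for multi-pass stochastic gradient descent (SGD).
\end{enumerate}

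\section{Related Work}

\noindent\textbf{Algorithmic Stability}. Uniform stability goes back to Bousquet and Elisseeff \citep{BE02}. Their tail bound was sharpened in \citep{FV18,FV19,BKZ20}, and fast rates for strongly convex problems followed in \citep{KZ21}. Nguyen-Cung and Nguyen removed the last factor of $\log n$ \citep{NN26a}, and then treated Hilbert-valued statistics with a variance-dependent sampling term \citep{NN26b}. Matching lower bounds appear in \citep{Dew26,NN26b}. These works concern function values or gradients of the loss. For stochastic optimization, stability has been studied for smooth losses \citep{HRS16}, for nonsmooth convex losses \citep{LY20,BFGT20}, and under heavy-tailed noise and Goldstein stationarity \citep{CWYL26}. For Moreau envelope gradients, \eqref{lei-exp} and \eqref{lei-hp} are the closest results known to us.

\medskip
\noindent\textbf{Uniform Convergence}. Gradients of smooth risks can also be compared uniformly over the parameter set \citep{MBM18,FSS18}. Davis and Drusvyatskiy \citep{DD22} did this for Moreau envelopes. On a ball in $\R^d$, their bound has order $G\sqrt{d/n}$ up to logarithms. It covers every algorithm, but depends on the dimension.

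\section{Problem Setup}\label{sec:setup}

Let $S=(z_1,\ldots,z_n)$ be an i.i.d.\ sample from a distribution $P$ on $\cZ$. We write $Pg=\E_{Z\sim P}[g(Z)]$. Parameters lie in a separable Hilbert space $\cH$, for example $\R^d$. The population and empirical risks are $F(w)=Pf(w;\cdot)$ and $F_S(w)=\frac1n\sum_if(w;z_i)$. All maps are measurable and $F$ is finite. We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$.

Throughout, every $f(\cdot;z)$ is $G$-Lipschitz and $\rho$-weakly convex, the latter meaning that $f(\cdot;z)+\frac\rho2\|\cdot\|^2$ is convex. This is equivalent to the weak convexity assumption in \citep{Lei23}, which is imposed on every $F_S$ and hence on $S=(z,\ldots,z)$.

\begin{definition}[Generalization Gap]
The Moreau envelope of a $\rho$-weakly convex function $\psi$ is $\psi_{1/(2\rho)}(a)=\min_x\{\psi(x)+\rho\|x-a\|^2\}$. For an algorithm $A$, we define
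\[
\Gamma=\big\|\nabla F_{S,1/(2\rho)}(A(S))-\nabla F_{1/(2\rho)}(A(S))\big\|.
\]
\end{definition}

Introduce the empirical and population proximal points
\[
w_S=\arg\min_x\{F_S(x)+\rho\|x-A(S)\|^2\},\qquad v_S=\arg\min_x\{F(x)+\rho\|x-A(S)\|^2\}.
\]
The two envelope gradients are $2\rho(A(S)-w_S)$ and $2\rho(A(S)-v_S)$ \citep{DD19}. They are subgradients of $G$-Lipschitz functions, so
\begin{equation}\label{gap}
\Gamma=2\rho\|v_S-w_S\|\le2G.
\end{equation}

\begin{definition}[Subgradient Modulus]
Let $\omega:(0,\infty)\to(0,2G]$ be nondecreasing, with $\omega(t)/t$ nonincreasing. The loss has modulus $\omega$ if $\|g-g'\|\le\omega(t)$ whenever $z\in\cZ$, $\|w-w'\|\le t$, $g\in\partial f(w;z)$ and $g'\in\partial f(w';z)$.
\end{definition}

Every loss considered here has modulus $\omega\equiv2G$. Gradients that are $\alpha$-H\"older with constant $L$ correspond to $\omega(t)=\min\{Lt^\alpha,2G\}$. Table~\ref{tab} compares our bounds with earlier ones.

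\begin{table}[htbp]\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|c|}\hline
Setting & Reference & Order of the bound on $\Gamma$\\\hline
Lipschitz losses, & Lei \citep{Lei23} & $\sqrt{(n^{-1}+\epsilon)p\log n}+(p/n)^{1/4}$\\
probability $1-e^{-p}$ & consequence of \citep{NN26b} & $\sqrt{p/n}+\sqrt{\epsilon p}$\\
 & Theorem~\ref{thm:main} (optimal) & $\sqrt{p/n}+\sqrt\epsilon+(\epsilon p)^{2/3}$\\\hline
$\alpha$-H\"older gradients, & consequence of \citep{Lei23} & $n^{-1/2}+\epsilon^{\max\{1/2,\alpha\}}$\\
expectation & Theorem~\ref{thm:mod} (optimal) & $n^{-1/2}+\epsilon^{(1+\alpha)/2}$\\\hline
\end{tabular}
\caption{Generalization bounds with $G=\rho=L=1$, in the range $1\le p\le\min\{n,1/\epsilon\}$.}\label{tab}
\end{table}

\section{Stability and Generalization}

\subsection{Upper Bounds}

Two datasets are neighboring if they differ in at most one position. A randomized algorithm uses a seed from a standard probability space, independent of $S$. Runs on neighboring datasets share the seed, and $\E_A$ averages over it.

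\begin{definition}[Argument Stability]
Let $\epsilon>0$ and $\Delta=\|A(S)-A(S')\|$. We call $A$ \emph{$\epsilon$-stable almost surely} if, for almost every seed, $\Delta\le\epsilon$ for all neighboring $S,S'$. We call it \emph{$\epsilon$-stable in mean square} if $\E_A[\Delta^2]\le\epsilon^2$ for all such pairs, and \emph{$\epsilon$-stable in expectation} if $\E_A[\Delta]\le\epsilon$ for all such pairs.
\end{definition}

Our main result is stated in terms of the rate
\[
\cR(n,\epsilon,p)=\min\Big\{G,\ G\sqrt{p/n}+\sqrt{G\rho\epsilon}+G^{1/3}(\rho\epsilon p)^{2/3}\Big\}.
\]
It is proved in Appendix~\ref{app:main}.

\begin{theorem}[Optimal High-probability Bound]\label{thm:main}
There is an absolute constant $C$ such that the following holds for every $p\ge1$. If $A$ is $\epsilon$-stable almost surely, then
\[
\Pr\big\{\Gamma>C\,\cR(n,\epsilon,p)\big\}\le e^{-p}.
\]
If $A$ is $\epsilon$-stable in mean square, the same holds with $(\E_A[\Gamma^2])^{1/2}$ in place of $\Gamma$.
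\end{theorem}

\begin{remark}\label{rem:main}
We compare this with what current inequalities for uniform stability give. By \citep{NN26b}, a statistic $\ell_S(z)$ that is bounded by $M$ and uniformly $\beta$-stable has generalization gap $O(\beta p+\sqrt{p\operatorname{Var}_Z(\ell_S(Z))/n}+Mp/n)$ with probability at least $1-e^{-p}$. Take $\ell_S=f(w_S;\cdot)-f(v_S;\cdot)$. Then $\beta\lesssim G\epsilon+G^2/(\rho n)$ and $M\le G^2/\rho$. The variance is at most $G^2\|w_S-v_S\|^2$, and the generalization gap is at least $\rho\|w_S-v_S\|^2$. This yields $\Gamma\lesssim G\sqrt{p/n}+\sqrt{G\rho\epsilon p}$.

In the nontrivial range $\rho\epsilon p\le G$, our two stability terms are smaller than $\sqrt{G\rho\epsilon p}$ by the factors $p^{-1/2}$ and $(\rho\epsilon p/G)^{1/6}$. Their sum stays of the order $\sqrt{G\rho\epsilon}$ found in \eqref{lei-exp} for all $p\le(G/(\rho\epsilon))^{1/4}$. For example, if $G=\rho=1$, $\epsilon=n^{-1/2}$ and $p=n^{1/8}$, we obtain $n^{-1/4}$ in place of $n^{-3/16}$.
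\end{remark}

Our second result improves the exponent of $\epsilon$ in \eqref{lei-exp} as soon as the gradients are H\"older continuous. It is proved in Appendix~\ref{app:mod}.

\begin{theorem}[Generalization under a Subgradient Modulus]\label{thm:mod}
If the loss has modulus $\omega$ and $A$ is $\epsilon$-stable in mean square, then
\[
\big(\E[\Gamma^2]\big)^{1/2}\le\frac{4G}{\sqrt n}+21\sqrt{\rho\epsilon\big(\omega(\epsilon)+\rho\epsilon\big)}.
\]
\end{theorem}

\begin{remark}
For H\"older gradients, one can also apply Lei's theorem on stability in gradients \citep{Lei23} to the map $S\mapsto v_S$ and use $\Gamma\le2\|\nabla F_S(v_S)-\nabla F(v_S)\|$. Together with \eqref{lei-exp}, this gives the stability term $\min\{L\epsilon^\alpha,\sqrt{G\rho\epsilon}\}$. Theorem~\ref{thm:mod} gives $\sqrt{L\rho}\,\epsilon^{(1+\alpha)/2}+\rho\epsilon$, whose exponent is strictly better for $0<\alpha<1$. For $\alpha=1$ and $L\ge\rho$, it improves $L\epsilon$ by the factor $\sqrt{L/\rho}$.
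\end{remark}

The next statement has exactly the assumptions of \eqref{lei-exp} and implies it. Up to constants, it also follows from the argument in Remark~\ref{rem:main}. We give a short direct proof with explicit constants in Appendix~\ref{app:first}.

\begin{proposition}[Stability in Expectation]\label{prop:first}
Let $A$ be $\epsilon$-stable in expectation and $B=4\sqrt{G^2/n+G\rho\epsilon}$. Then $\E[\Gamma]\le B$, and $\Pr\{\E_A[\Gamma]>B(1+\sqrt{2p})\}\le e^{-p}$ for all $p>0$.
\end{proposition}

\subsection{Lower Bounds}

We now show that Theorems~\ref{thm:main} and~\ref{thm:mod} are sharp among dimension-free bounds. An \emph{instance} consists of a finite dimension, a distribution on a finite set, a convex $G$-Lipschitz loss and a deterministic $\epsilon$-stable algorithm. The proof is in Appendix~\ref{app:lower}.

\begin{theorem}[Lower Bounds]\label{thm:lower}
There is an absolute constant $c>0$ such that the following hold for all $n\ge1$ and $G,\rho,\epsilon>0$.
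\begin{enumerate}[label=(\alph*)]
\item For each $p\ge3$, some instance satisfies $\Pr\{\Gamma\ge c\,\cR(n,\epsilon,p)\}\ge e^{-p}$.
\item For each modulus $\omega$ with $\omega(\epsilon)\ge\rho\epsilon$, some instance with modulus $\omega$ satisfies
\[
\E[\Gamma]\ge c\big(G/\sqrt n+\sqrt{\rho\epsilon\,\omega(\epsilon)}\big).
\]
\end{enumerate}
\end{theorem}

\section{Applications to Stochastic Gradient Descent}

Consider $w_1=0$ and $w_{t+1}=w_t-\eta\nabla f(w_t;z_{i_t})$ for $t\le T=Kn$, where $\nabla f$ is a fixed selection of subgradients. The indices form $K$ passes over the data, in fixed or random orders independent of $S$. The output is a convex combination of $w_1,\ldots,w_{T+1}$ with weights independent of $S$. The following result is proved in Appendix~\ref{app:sgd}.

\begin{proposition}[Multi-pass SGD]\label{prop:sgd}
This algorithm is $\epsilon$-stable almost surely with $\epsilon=2\eta Ge^{\eta\rho T}(\sqrt T+2K)$. If $\eta\rho T\le1$ and $p\ge1$, then with probability at least $1-e^{-p}$,
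\[
\Gamma\lesssim G\big(\sqrt{p/n}+T^{-1/4}+p^{2/3}T^{-1/3}\big).
\]
\end{proposition}

\begin{remark}
For $T\ge n^2$, the bound is $O(G\sqrt{p/n})$, which is already necessary at a point chosen before seeing the data. In contrast, \eqref{lei-hp} retains a term of order $(p/n)^{1/4}$. Proposition~\ref{prop:sgd} concerns only the generalization gap. To bound population stationarity, one must add the optimization error.
\end{remark}

\section{Conclusions}

We have determined the worst-case gap between empirical and population Moreau envelope gradients under almost sure argument stability. Its tail consists of a sampling term, a stability term that does not depend on the confidence level, and a term with exponent $2/3$. We have also found the optimal bound in expectation for smoother losses. It remains open to find the exact tail for a general modulus, and to decide whether the exponent $2/3$ persists under stability in expectation.

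\appendix

\section{Proofs on Stability and Generalization}

In Appendices A and B we take $G=\rho=1$. The general case follows by passing to the loss $(\rho/G^2)f(Gw/\rho;z)$ and the algorithm $\rho A/G$. This replaces $\Gamma$, $\epsilon$ and $\omega(t)$ by $\Gamma/G$, $\rho\epsilon/G$ and $\omega(Gt/\rho)/G$. We put $\gamma=\epsilon+1/n$.

\subsection{Proximal Points and Smoothing}

\begin{lemma}\label{lem:prox}
Let $\psi$ be $1$-weakly convex and Lipschitz. Let $v(a)$ minimize $Q_a=\psi+\|\cdot-a\|^2$, and set $\Theta_a(x)=Q_a(x)-Q_a(v(a))$.
\begin{enumerate}[label=(\alph*)]
\item The map $a\mapsto v(a)-a$ is $1$-Lipschitz.
\item For all $a,b,x$, we have $\Theta_b(x)\le2\Theta_a(x)+4\|a-b\|^2$.
\item If $\psi'$ is another such function, with proximal point $v'(a)$, then
\[
\|v(a)-v'(a)\|^2\le(\psi'-\psi)(v(a))-(\psi'-\psi)(v'(a)).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Strong convexity gives $\Theta_a(x)\ge\frac12\|x-v(a)\|^2$. Adding this inequality for $\psi$ at $v'(a)$ and for $\psi'$ at $v(a)$ proves (c). Expanding the squares gives
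\[
\Theta_b(x)=\Theta_a(x)-\Theta_a(v(b))+2\langle a-b,x-v(b)\rangle.
\]
At $x=v(a)$, this implies $\|v(a)-v(b)\|^2\le2\langle a-b,v(a)-v(b)\rangle$, which is equivalent to (a). Part (b) follows from the same identity and
\[
2\langle a-b,x-v(b)\rangle\le4\|a-b\|^2+\tfrac12\|x-v(a)\|^2+\tfrac12\|v(b)-v(a)\|^2\le4\|a-b\|^2+\Theta_a(x)+\Theta_a(v(b)).\qedhere
\]
\end{proof}

For neighboring $S,S'$, the function $F_S-F_{S'}$ is $(2/n)$-Lipschitz. By (c), their empirical proximal points at a common center are within distance $2/n$. With $\Delta=\|A(S)-A(S')\|$, part (a) then gives
\begin{equation}\label{stab}
\begin{gathered}
\|v_S-v_{S'}\|\le2\Delta,\qquad\|w_S-w_{S'}\|\le2\Delta+2/n,\\
\|(v_S-w_S)-(v_{S'}-w_{S'})\|\le2\Delta+2/n.
\end{gathered}
\end{equation}
The first two bounds, and the idea of studying $\Gamma$ through them, are due to Lei \citep{Lei23}.

The next lemma applies the regularization of Lasry and Lions \citep{LL86}. The treatment of a modulus as inexact smoothness follows \citep{DGN14}.

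\begin{lemma}\label{lem:smooth}
Suppose that $f$ has modulus $\omega$. Let $s>0$ and $L=\omega(s)/s$. There is a differentiable, $1$-Lipschitz and $1$-weakly convex loss $\hat f$ such that $\hat f(\cdot;z)-\frac L2\|\cdot\|^2$ is concave and $f\le\hat f\le f+s\omega(s)/2$. Its gap $\hat\Gamma$ at the same point $A(S)$ satisfies $|\Gamma-\hat\Gamma|\le\sqrt{8s\omega(s)}$.
\end{lemma}

\begin{proof}
We suppress $z$ and define
\[
f^+(y)=\sup_x\{f(x)-\tfrac L2\|x-y\|^2\},\qquad\hat f(w)=\inf_y\{f^+(y)+\tfrac L2\|w-y\|^2\}.
\]
Both operations preserve the Lipschitz constant. They also preserve measurability in $z$, since they can be taken over a countable dense set. The function $\hat f-\frac L2\|\cdot\|^2$ is an infimum of affine functions, hence concave. The choice $x=w$ shows $\hat f\ge f$.

Since $\omega(t)\le\omega(s)\max\{1,t/s\}$, every $g\in\partial f(w)$ satisfies
\[
f(x)-f(w)-\langle g,x-w\rangle\le\int_0^{\|x-w\|}\omega(t)\,dt\le\frac{s\omega(s)}2+\frac L2\|x-w\|^2.
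\]
Taking $y=w-g/L$ therefore gives $\hat f(w)\le f(w)+s\omega(s)/2$.

Put $c=L/(L+1)$ and $f_0=f+\frac12\|\cdot\|^2$. Completing the square gives
\begin{align*}
f_1(y):=f^+(y)+\tfrac c2\|y\|^2&=\sup_x\{f_0(x+cy)-\tfrac{L+1}2\|x\|^2\},\\
\hat f(w)+\tfrac12\|w\|^2&=\inf_y\{f_1(y)+\tfrac{L+1}2\|w-cy\|^2\}.
\end{align*}
The first function is a supremum of convex functions, and the second is a partial minimum of a jointly convex function. Thus $\hat f$ is $1$-weakly convex. Since $-\hat f$ is also weakly convex, $\hat f$ is differentiable. Finally, Lemma~\ref{lem:prox}(c) shows that each of $v_S$ and $w_S$ moves by at most $\sqrt{s\omega(s)/2}$ when $f$ is replaced by $\hat f$.
\end{proof}

From now on, $v(a)$ and $\Theta_a$ refer to $\psi=F$, so $v_S=v(A(S))$. For a differentiable loss, define
\[
\bar f(x;z)=f(x;z)-F(x),\qquad\zeta(a;z)=\nabla f(v(a);z)-\nabla F(v(a)).
\]
Then $\nabla F(v(a))=2(a-v(a))$, $P\zeta(a;\cdot)=0$, $P\|\zeta(a;\cdot)\|^2\le1$ and $\|\zeta(a;z)\|\le2$.

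\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\noindent\textbf{Intuition}. Suppose that $v_S$ and $w_S$ are at distance $r$. We linearize the difference of their losses at $v(b)$, where $b$ predicts $A(S)$ without seeing $k$ of the examples. The prediction error is about $t=\gamma\sqrt{kp}$. Weak convexity makes the linearization error of order $r^2+t^2$ in $L^1(P)$, although individual losses may have kinks. The error is also $O(r)$ pointwise, so for $t\ge r$ it is $O(t\sqrt r)$ in $L^2(P)$.

An event of probability $e^{-p}$ can bias $k$ examples by about $\sqrt{p/k}$. Its effect is thus $t\sqrt r\sqrt{p/k}=\gamma p\sqrt r$. Comparing this with $r^2$ gives $r\approx(\gamma p)^{2/3}$. The dyadic values of $k$ share one entropy budget, so summing over them loses no logarithm.

We first state the linearization estimate.

\begin{lemma}\label{lem:lin}
Let $f$ be differentiable, let $a,b,x\in\cH$, and set
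\[
R(z)=\bar f(v(a);z)-\bar f(x;z)-\langle\zeta(b;z),v(a)-x\rangle.
\]
Then $PR=0$ and $P|R|\le4\Theta_a(x)+16\|a-b\|^2$.
\end{lemma}

\begin{proof}
By weak convexity,
\[
B_y(z):=f(y;z)-f(v(b);z)-\langle\nabla f(v(b);z),y-v(b)\rangle+\|y-v(b)\|^2\ge0.
\]
The identity $\nabla F(v(b))=2(b-v(b))$ gives $PB_y=\Theta_b(y)$. Moreover,
\[
R=(B_{v(a)}-PB_{v(a)})-(B_x-PB_x).
\]
Hence $PR=0$ and $P|R|\le2\Theta_b(v(a))+2\Theta_b(x)$. Now apply Lemma~\ref{lem:prox}(b) to both terms.
\end{proof}

We will tilt the law of $S$ towards large gaps. This is related to the use of the exponential mechanism in \citep{BNSSSU16,FV18}. The next lemma combines the entropy chain rule, as in Marton's method \citep{Mar86}, with conditioning at dyadic scales, as in \citep{BKZ20}.

Let $h>0$ be a probability density with respect to $P^n$ such that
\begin{equation}\label{tilt}
h\le e^{2p},\qquad h(S)\le e^\tau h(S')\ \text{ for all neighboring }S,S',\qquad\tau\le\tfrac12.
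\end{equation}
Let $\E_h$ denote expectation when $S$ has density $h$ and $\pi$ is an independent uniform permutation of $\{1,\ldots,n\}$. Put $y_m=z_{\pi(m)}$ and $\cG_m=\sigma(\pi,y_{m+1},\ldots,y_n)$. For a function $g$ of $S$, let $\mathsf P_mg$ be obtained by integrating $y_1,\ldots,y_m$ against $P^m$. Note that $\mathsf P_mg$ is determined by the pairs $(\pi(j),y_j)$ with $j>m$.

Given $\cG_m$, the density of $y_m$ with respect to $P$ is $1+\varphi_m=\mathsf P_{m-1}h/\mathsf P_mh$, viewed as a function of $y_m$. By \eqref{tilt},
\[
P\varphi_m=0,\qquad|\varphi_m|\le e^\tau-1\le2\tau\le1.
\]
Define $\alpha_m=(\E_hP\varphi_m^2)^{1/2}$ and $u(k)=1+k^{-1/2}\sum_{m\le k}\alpha_m$.

\begin{lemma}\label{lem:tilt}
The following hold under \eqref{tilt}.
\begin{enumerate}[label=(\alph*)]
\item If $k_l=2^lk_0$ are positive integers with $k_J\le n$, then $\sum_{l=0}^Ju(k_l)^2\le2(J+1)+112p$.
\item If $A$ is deterministic and $\epsilon$-stable, then $\E_h\|A(S)-\mathsf P_kA\|^2\le\epsilon^2k\,u(k)^2$.
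\item Let $X:\cZ\to\cH$ be determined by $(\pi(j),y_j)_{j>k}$, with $PX=0$ and $\sup_z\|X(z)\|\le4$. Let $D$ be a function of $S$ with $\|D\|\le r$. Then
\[
\E_h\langle X(y_1),D\rangle\le k^{-1/2}\Big(4r+u(k)\big(\E_hP\langle X,D\rangle^2\big)^{1/2}\Big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For $|x|\le1$, we have $(1+x)\log(1+x)\ge x+x^2/4$. Therefore
\[
\frac14\sum_{m=1}^n\alpha_m^2\le\sum_{m=1}^n\E_h\log\frac{\mathsf P_{m-1}h}{\mathsf P_mh}=\E_h\log h\le2p.
\]
Cauchy--Schwarz and $\sum_{m\le k}m^{-1/2}\le2\sqrt k$ give
\[
\frac1k\Big(\sum_{m\le k}\alpha_m\Big)^2\le2\sum_{m\le k}\sqrt{m/k}\,\alpha_m^2.
\]
Summed over $k=k_0,\ldots,k_J$, the right side is at most $2(1-2^{-1/2})^{-1}\cdot8p\le56p$. This proves (a).

Next, let $X_m:\cZ\to\cH$ be $\cG_m$-measurable, with $PX_m=0$ and $\sup_z\|X_m(z)\|\le c$. Then $\E_h[X_m(y_m)\mid\cG_m]=P[\varphi_mX_m]$. Orthogonality of martingale differences, taken in decreasing order of $m$, gives
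\begin{equation}\label{mart}
\sum_{m\le k}X_m(y_m)=M+\sum_{m\le k}P[\varphi_mX_m],\qquad\E_h\|M\|^2\le kc^2.
\end{equation}
For (b), take $X_m(y_m)=\mathsf P_{m-1}A-\mathsf P_mA$ and $c=\epsilon$. The left side of \eqref{mart} is then $A(S)-\mathsf P_kA$, and $\E_h\|P[\varphi_mX_m]\|^2\le\epsilon^2\alpha_m^2$. Minkowski's inequality proves (b).

For (c), exchanging $\pi(1)$ and $\pi(m)$ with $m\le k$ preserves $X$, $D$ and the law of $(S,\pi)$. So $\E_h\langle X(y_m),D\rangle$ is the same for all $m\le k$. By \eqref{mart} with $X_m=X$,
\[
k\,\E_h\langle X(y_1),D\rangle\le4r\sqrt k+\sum_{m\le k}\E_hP[\varphi_m\langle X,D\rangle]\le4r\sqrt k+\big(\E_hP\langle X,D\rangle^2\big)^{1/2}\sum_{m\le k}\alpha_m.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
First let $A$ be stable almost surely. Conditioning on the seed, we may take $A$ deterministic. By Lemma~\ref{lem:smooth} with $\omega\equiv2$ and $s\to0$, we may take $f$ differentiable. By \eqref{gap}, we may assume $p\le n$.

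Let $\kappa\in(0,1/8]$ be an absolute constant, to be fixed below. The constants hidden in $\lesssim$ do not depend on $\kappa$. Put
\[
r=\kappa^{-1}\big(\sqrt{p/n}+\sqrt\gamma+(\gamma p)^{2/3}\big).
\]
Since $1\le p\le n$, we have $\kappa r\lesssim\sqrt{p/n}+\sqrt\epsilon+(\epsilon p)^{2/3}$. In view of \eqref{gap}, it suffices to show $\Pr\{\|v_S-w_S\|\ge r\}\le e^{-p}$ when $r\le1$. The definition of $r$ gives
\begin{equation}\label{small}
p/n\le\kappa^2r^2,\qquad\gamma\le\kappa^2r^2,\qquad\gamma p\le\kappa r^{3/2}.
\end{equation}

\smallskip\noindent\emph{Step 1: truncation and change of measure.}
Let $D_S$ be the projection of $v_S-w_S$ onto the ball of radius $r$ about the origin, and let $x_S=v_S-D_S$. By \eqref{stab}, replacing one example changes $v_S$ and $D_S$ by at most $2\gamma$, and $x_S$ by at most $4\gamma$. Define
\[
h(S)=W^{-1}\exp(2p\|D_S\|/r),\qquad W=\E\exp(2p\|D_S\|/r)\ge1.
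\]
Then \eqref{tilt} holds with $\tau=4\gamma p/r\le4\kappa$.

Let $\ell_S(z)=\bar f(v_S;z)-\bar f(x_S;z)$ and $Q=F_S+\|\cdot-A(S)\|^2$. The point $x_S$ lies on the segment from $v_S$ to the minimizer $w_S$ of the convex function $Q$. Hence
\[
\frac1n\sum_i\ell_S(z_i)=Q(v_S)-Q(x_S)+\Theta_{A(S)}(x_S)\ge\Theta_{A(S)}(x_S)\ge\tfrac12\|D_S\|^2.
\]
With $\bar\Theta=\E_h\Theta_{A(S)}(x_S)$, we obtain
\begin{equation}\label{basic}
\tfrac12\E_h\|D_S\|^2\le\bar\Theta\le\E_h\ell_S(y_1)\le2r.
\end{equation}

\smallskip\noindent\emph{Step 2: decomposition over scales.}
Let $k_0=\lceil1/\gamma\rceil\le\min\{n,2/\gamma\}$ and $k_l=2^lk_0$. Let $J$ be the least $l\ge0$ with $k_l\ge p/(\kappa r^2)$. If $J\ge1$, then \eqref{small} gives $k_J\le2p/(\kappa r^2)\le n$ and $2^J\le2p\gamma/(\kappa r^2)\le p$. In all cases, therefore, $k_J\le n$ and $J+1\le p$. With $u_l=u(k_l)$, Lemma~\ref{lem:tilt}(a) yields
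\begin{equation}\label{budget}
\sum_{l=0}^Ju_l^2\le114p.
\end{equation}
Put $b_l=\mathsf P_{k_l}A$ and $R_S(b;z)=\ell_S(z)-\langle\zeta(b;z),D_S\rangle$. Lemmas~\ref{lem:lin} and~\ref{lem:tilt}(b) give $PR_S(b;\cdot)=0$ and
\begin{equation}\label{resid}
\E_hP|R_S(b_l;\cdot)|\le4\bar\Theta+16\gamma^2k_lu_l^2.
\end{equation}
With $X_l=\zeta(b_l;\cdot)-\zeta(b_{l+1};\cdot)$, we write
\begin{equation}\label{decomp}
\E_h\ell_S(y_1)=\E_hR_S(b_0;y_1)+\sum_{l=0}^{J-1}\E_h\langle X_l(y_1),D_S\rangle+\E_h\langle\zeta(b_J;y_1),D_S\rangle.
\end{equation}

\smallskip\noindent\emph{Step 3: the residual.}
Let $S'$ be a conditionally independent copy of $S$ given $\cG_1$, under the tilted law. Then $S$ and $S'$ are neighboring. Since $b_0$ is $\cG_1$-measurable, $(S',b_0)$ has the same law as $(S,b_0)$.

The function $\bar f$ is $2$-Lipschitz and $\|\zeta\|\le2$, so $|R_S(b_0;z)-R_{S'}(b_0;z)|\le16\gamma$. Given $\cG_1$ and $S'$, the example $y_1$ has density $1+\varphi_1$. Consequently,
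\begin{align*}
\E_hR_S(b_0;y_1)&\le16\gamma+\E_hP[\varphi_1R_{S'}(b_0;\cdot)]\le16\gamma+2\tau\,\E_hP|R_S(b_0;\cdot)|\\
&\lesssim\gamma+\tau\bar\Theta+\tau\gamma p\lesssim\kappa(\bar\Theta+r^2).
\end{align*}
Here we used \eqref{resid}, \eqref{budget} and $k_0\le2/\gamma$, and then $\tau\gamma p=4(\gamma p)^2/r\le4\kappa^2r^2$.

\smallskip\noindent\emph{Step 4: the linear terms.}
We have both $|\langle X_l,D_S\rangle|\le4r$ and $\langle X_l,D_S\rangle=R_S(b_{l+1};\cdot)-R_S(b_l;\cdot)$. By \eqref{resid},
\[
\E_hP\langle X_l,D_S\rangle^2\le4r\,\E_hP|\langle X_l,D_S\rangle|\lesssim r\bar\Theta+r\gamma^2k_l(u_l^2+u_{l+1}^2).
\]
Lemma~\ref{lem:tilt}(c) with $k=k_l$ now gives
\[
\E_h\langle X_l(y_1),D_S\rangle\lesssim\frac r{\sqrt{k_l}}+u_l\sqrt{\frac{r\bar\Theta}{k_l}}+\gamma\sqrt r\,(u_l^2+u_{l+1}^2).
\]
We sum over $l$, using $k_l\ge2^l/\gamma$, Cauchy--Schwarz and \eqref{budget}. By \eqref{small}, the result is
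\[
\sum_{l=0}^{J-1}\E_h\langle X_l(y_1),D_S\rangle\lesssim r\sqrt\gamma+\sqrt{r\gamma p\,\bar\Theta}+\gamma p\sqrt r\lesssim\sqrt\kappa\,(\bar\Theta+r^2).
\]
For the last term of \eqref{decomp}, Lemma~\ref{lem:tilt}(c) and $|\langle\zeta,D_S\rangle|\le2r$ give
\[
\E_h\langle\zeta(b_J;y_1),D_S\rangle\lesssim ru_J/\sqrt{k_J}\lesssim r\sqrt{p/k_J}\le\sqrt\kappa\,r^2.
\]

\smallskip\noindent\emph{Step 5: return to the original law.}
Steps 3 and 4, together with \eqref{basic} and \eqref{decomp}, show that $\bar\Theta\le C_0\sqrt\kappa(\bar\Theta+r^2)$ for an absolute constant $C_0$. Fix $\kappa$ so that $C_0\sqrt\kappa\le1/17$. Then $\bar\Theta\le r^2/16$ and $\E_h\|D_S\|^2\le r^2/8$.

By Markov's inequality, the event $\|D_S\|\le r/2$ has tilted probability at least $1/2$. On this event $h\le e^p/W$, so $W\le2e^p$. The event $\|D_S\|=r$ has tilted probability at most $1/2$, and on it $h=e^{2p}/W$. Therefore
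\[
\Pr\{\|v_S-w_S\|\ge r\}=\Pr\{\|D_S\|=r\}\le\tfrac12We^{-2p}\le e^{-p}.
\]

Finally, let $A$ be stable in mean square. As in \citep{NN26b}, we work in the Hilbert space of square-integrable $\cH$-valued functions of the seed. Fix a dataset $S_0$. The map $S\mapsto A(S)-A(S_0)$ takes values in this space, where it is deterministic and $\epsilon$-stable. The loss
\[
w\mapsto\E_A\big[f(A(S_0)+w;z)-f(A(S_0);z)\big]
\]
is $1$-Lipschitz and $1$-weakly convex on this space. Its proximal problems separate over seeds, so its gap equals $(\E_A[\Gamma^2])^{1/2}$. The deterministic result applies.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:mod}}\label{app:mod}

\noindent\textbf{Intuition}. For an $L$-smooth loss, the gradient changes quickly only in directions of large curvature. The population proximal point hardly moves in those directions. As a result, $\zeta(a;\cdot)$ is $\sqrt{L+1}$-Lipschitz in $L^2(P)$, although its pointwise Lipschitz constant may be of order $L$.

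\begin{proof}[Proof of Theorem~\ref{thm:mod}]
First suppose that $f$ is differentiable and $f-\frac L2\|\cdot\|^2$ is concave. Put $\Lambda=L+1$. Then $f_0=f+\frac12\|\cdot\|^2$ is convex and $\Lambda$-smooth, so its gradient is cocoercive:
\[
\|\nabla f_0(y;z)-\nabla f_0(y';z)\|^2\le\Lambda\langle\nabla f_0(y;z)-\nabla f_0(y';z),y-y'\rangle.
\]
The function $\zeta(a;\cdot)-\zeta(b;\cdot)$ is the centered version of $\nabla f_0(v(a);\cdot)-\nabla f_0(v(b);\cdot)$. With $x=v(a)-v(b)$, the identity $\nabla F(v(a))=2(a-v(a))$ thus gives
\begin{equation}\label{coco}
P\|\zeta(a;\cdot)-\zeta(b;\cdot)\|^2\le\Lambda\big(2\langle a-b,x\rangle-\|x\|^2\big)\le\Lambda\|a-b\|^2.
\end{equation}

Fix $z_0\in\cZ$. Let $a=A(S)$. Let $a_i$ be the output after $z_i$ is replaced by $z_0$, and $a_{ij}$ the output after both $z_i$ and $z_j$ are replaced by $z_0$. Put
\[
\xi_i=\zeta(a_i;z_i),\qquad V=\frac1n\sum_i\xi_i,\qquad\bar\Delta^2=\frac1n\sum_i\|a-a_i\|^2.
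\]
We use the covariance argument of \citep{BKZ20,Lei23}. For $i\ne j$, the vector $\zeta(a_{ij};z_i)$ does not depend on $z_j$, while $\xi_j$ and $\zeta(a_{ij};z_j)$ have mean zero in $z_j$. The same holds with $i$ and $j$ exchanged. By Cauchy--Schwarz and \eqref{coco},
\[
\E\langle\xi_i,\xi_j\rangle=\E\big\langle\xi_i-\zeta(a_{ij};z_i),\ \xi_j-\zeta(a_{ij};z_j)\big\rangle\le\Lambda\epsilon^2.
\]
Hence $\E\|V\|^2\le1/n+\Lambda\epsilon^2$.

The function $q_i=f(\cdot;z_i)+\|\cdot-a\|^2$ is convex and $(L+2)$-smooth, and $\nabla q_i(v(a_i))=\xi_i+2(a_i-a)$. Expanding at $v(a_i)$, we bound $q_i(v_S)$ from above by smoothness and $q_i(w_S)$ from below by convexity:
\[
q_i(v_S)-q_i(w_S)\le\langle\xi_i+2(a_i-a),v_S-w_S\rangle+\tfrac{L+2}2\|v_S-v(a_i)\|^2.
\]
The average of the $q_i$ is $1$-strongly convex with minimizer $w_S$. Also, $\|v_S-v(a_i)\|\le2\|a-a_i\|$. Averaging over $i$ gives
\[
\tfrac12\|v_S-w_S\|^2\le(\|V\|+2\bar\Delta)\|v_S-w_S\|+2(L+2)\bar\Delta^2.
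\]
Solving this inequality, we get
\[
\Gamma\le4\|V\|+(8+4\sqrt{L+2})\bar\Delta\le4\|V\|+14\sqrt\Lambda\,\bar\Delta.
\]
Since $\E\bar\Delta^2\le\epsilon^2$, it follows that $(\E[\Gamma^2])^{1/2}\le4/\sqrt n+18\sqrt\Lambda\,\epsilon$.

For a general modulus, apply this bound to the loss $\hat f$ of Lemma~\ref{lem:smooth} with $s=\epsilon$. Then $\Lambda\epsilon^2=\epsilon(\omega(\epsilon)+\epsilon)$, and smoothing costs at most $\sqrt{8\epsilon\omega(\epsilon)}$. The claim follows because $18+\sqrt8\le21$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:first}}\label{app:first}

\begin{proof}
Put $g(S)=\E_A[\Gamma]$ and $\ell_S(z)=\E_A[f(w_S;z)-f(v_S;z)]$, so that $|\ell_S|\le g(S)/2$. By \eqref{stab}, replacing one example changes each of $g$ and $\ell_S(z)$ by at most $4\gamma$. Lemma~\ref{lem:prox}(c) and Jensen's inequality give
\[
g(S)^2/4\le P\ell_S-\frac1n\sum_i\ell_S(z_i).
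\]
For $\theta\ge0$, let $h=e^{\theta g}/\E e^{\theta g}$ and $m(\theta)=\E[hg]$. Fix $i$, and let primes denote values after $z_i$ is replaced by an independent copy. Exchanging $z_i$ with that copy gives
\[
\E[h(P\ell-\ell(z_i))]=\E[h'\ell'(z_i)-h\ell(z_i)].
\]
We have $(h-h')_+\le4\theta\gamma h$ and $(h'-h)_+\le4\theta\gamma h'$. Hence
\[
h'\ell'-h\ell=\min\{h,h'\}(\ell'-\ell)+(h'-h)_+\ell'-(h-h')_+\ell\le4\gamma h+2\theta\gamma(h'g'+hg).
\]
It follows that $m(\theta)^2\le\E[hg^2]\le16\gamma+16\theta\gamma\,m(\theta)$, and so $m(\theta)\le4\sqrt\gamma+16\theta\gamma$. At $\theta=0$, this is the bound in expectation. Since $m(\theta)$ is the derivative of $\log\E e^{\theta g}$, we also get $\log\E e^{\theta g}\le4\theta\sqrt\gamma+8\theta^2\gamma$. Chernoff's inequality gives the tail bound.
\end{proof}

\section{Proofs on Lower Bounds}\label{app:lower}

\noindent\textbf{Intuition}. We use one construction for each term. Linear losses give the sampling term. For $\sqrt\epsilon$, the output records which examples were seen, and all of those examples then push on one common coordinate. For $(\epsilon p)^{2/3}$, the output points to a feature whose empirical mean is unusually large. The idea of detecting a rare Rademacher feature with a stable ramp is taken from \citep{Dew26}. Here we need the ramp to be stable in Euclidean norm, and the loss must turn the feature into a gap between proximal points.

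Let $Y$ be a sum of $n$ independent uniform signs, and let $q(m)=\Pr\{Y\ge m\}$. We use the standard estimate
\begin{equation}\label{rad}
q\big(\sqrt{nk/8}\big)\ge e^{-3k}\qquad\text{for integers }1\le k\le n.
\end{equation}
To see it, split the signs into $k$ blocks, each of size at least $n/(2k)$. The sum over a block of size $s$ has fourth moment at most $3s^2$. By the Paley--Zygmund inequality and symmetry, this sum is at least $\sqrt s/2$ with probability at least $3/32\ge e^{-3}$. Independence of the blocks gives \eqref{rad}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
A sum of three terms is at most three times the largest one, so we may treat the terms separately. In part (a), we may assume $\epsilon p\le1$, since replacing $\epsilon$ by $\min\{\epsilon,1/p\}$ does not change $\cR$.

\smallskip\noindent\emph{The sampling term.}
Let $Z$ be a uniform sign, $f(w;z)=zw$ and $A\equiv0$. This loss has every modulus, and $\Gamma=|\sum_iz_i|/n$. For $p\ge3$, apply \eqref{rad} with $k=\min\{n,\lfloor p/3\rfloor\}$. We get $\Gamma\ge\frac17\min\{1,\sqrt{p/n}\}$ with probability at least $e^{-p}$. The case $p=3$ gives the sampling term in (b).

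\smallskip\noindent\emph{The term $\sqrt{\epsilon\omega(\epsilon)}$.}
Write $\omega_0=\omega(\epsilon)\in[\epsilon,2]$ and $\beta=\sqrt{\epsilon/\omega_0}\le1$. If $\beta^2<1/n$, then $\sqrt{\epsilon\omega_0}=\beta\omega_0\le2/\sqrt n$, and the first construction suffices. So assume $\beta^2\ge1/n$.

Let $Z$ be uniform on $\{1,\ldots,M\}$, where $M\ge\max\{n^2,32n/\sqrt{\epsilon\omega_0}\}$. On $\R^M\times\R$, define
\[
f((x,u);z)=\Phi(x_z+\beta u),\qquad\Phi(t)=\frac{\omega_0}4\int_0^{t_+}\min\{1,s/\epsilon\}\,ds,\qquad A(S)=\big(\tfrac\epsilon2\mathbf 1_S,0\big).
\]
Here $\mathbf 1_S$ is the indicator vector of the set of observed values. The algorithm is $\epsilon$-stable, and the loss is convex and $1$-Lipschitz. Over distance $t$, its gradient changes by at most $\omega_0\min\{1,t/\epsilon\}\le\omega(t)$.

With probability at least $1/2$, the examples are distinct. In that case, put $\nu=(\mathbf 1_S/n,\beta)$, so that $\beta^2\le\|\nu\|^2\le2\beta^2$. Let $g\ge0$ be the unique solution of $g=\Phi'(\epsilon/2-g\|\nu\|^2/2)$. At the point $A(S)-g\nu/2$, the gradient of $F_S$ is $g\nu$. This point is therefore $w_S$. Either $g\|\nu\|^2\ge\epsilon/2$, or $g\ge\Phi'(\epsilon/4)=\omega_0/16$. In both cases,
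\[
2\|A(S)-w_S\|=g\|\nu\|\ge\sqrt{\epsilon\omega_0}/16.
\]
On the other hand, monotonicity of $\nabla F$ gives $2\|A(S)-v_S\|\le\|\nabla F(A(S))\|\le n/M$. Thus $\Gamma\ge\sqrt{\epsilon\omega_0}/32$ with probability at least $1/2$. This proves (b). With $\omega\equiv2$, it also gives the term $\sqrt\epsilon$ in (a).

\smallskip\noindent\emph{The term $(\epsilon p)^{2/3}$.}
Put
\[
\lambda=(\epsilon p/2376)^{2/3}\le1/6,\qquad t=\sqrt\lambda,\qquad\Delta=6t/\epsilon,
\]
so that $\lambda\Delta=p/396$. If $\lambda^2n<p$, the first construction suffices. So assume $\lambda^2n\ge p$, which implies $\Delta\le\lambda n$.

Applying \eqref{rad} with $k=\lceil32\lambda^2n\rceil\le33\lambda^2n\le n$ gives $q(2\lambda n)\ge e^{-99\lambda^2n}$. The interval $[\lambda n,2\lambda n]$ contains $\lfloor\lambda n/\Delta\rfloor\ge\lambda n/(2\Delta)$ consecutive steps of length $\Delta$. The product of the ratios $q(m+\Delta)/q(m)$ over these steps is at least $q(2\lambda n)$. Hence some $m\ge\lambda n$ satisfies
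\[
q(m+\Delta)\ge e^{-198\lambda\Delta}q(m)=e^{-p/2}q(m),\qquad0<q(m)\le\tfrac12.
\]

Let $N=\lfloor1/(2q(m))\rfloor+1\ge2$, and let $Z$ be uniform on $\{-1,1\}^N$. Write $z(j)$ for the $j$th coordinate of $z$, and $Y_j=\sum_iz_i(j)$. On $\R^N\times\R$, define the convex $1$-Lipschitz loss
\[
f((x,u);z)=\max_{j\le N}\big\{tx_j+z(j)u/2\big\}.
\]
The algorithm outputs $A(S)=(x,0)$, where
\[
x_j=\min\Big\{t,\ \frac\epsilon6\Big(Y_j-\max_{j'\ne j}Y_{j'}\Big)_+\Big\}.
\]
At most one $x_j$ is nonzero, and replacing an example changes each $x_j$ by at most $4\epsilon/6$. So the output moves by at most $4\sqrt2\,\epsilon/6\le\epsilon$.

Consider the event that some $Y_j$ is at least $m+\Delta$ and all the others are below $m$. Its probability is
\[
Nq(m+\Delta)(1-q(m))^{N-1}\ge\tfrac14e^{-p/2}\ge e^{-p}.
\]
On this event, $A(S)=(te_j,0)$. At the point $v=(te_j/2,0)$, the $j$th affine piece of every loss exceeds the other pieces by $\lambda/2$. All pieces are $1$-Lipschitz, so the $j$th is the only active one on the open ball of radius $\lambda/4$ about $v$. On that ball,
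\[
\nabla F=(te_j,0)=2(A(S)-v),\qquad\nabla F_S=\big(te_j,Y_j/(2n)\big).
\]
The first identity shows $v_S=v$. If $w_S$ were in the ball, its optimality condition would give $\|w_S-v\|=Y_j/(4n)\ge\lambda/4$, a contradiction. Therefore $\Gamma\ge\lambda/2$ on this event, which proves (a).
\end{proof}

In the instances for (a), $|f(A(S);z)|\le1$, and both proximal points lie within distance $1/2$ of $A(S)$. Replacing $f$ by $(f+2)_+$ thus leaves $\Gamma$ unchanged. So part (a) also holds for nonnegative losses that are bounded at the output, as assumed in \citep{Lei23}.

\section{Proofs on Stochastic Gradient Descent}\label{app:sgd}

\begin{proof}[Proof of Proposition~\ref{prop:sgd}]
We adapt the recursion of \citep{BFGT20} to weak convexity. Let the two datasets differ in position $i$, and let $d_t$ be the distance between their $t$th iterates. Subgradients $g,g'$ of the same loss at $w,w'$ satisfy $\langle g-g',w-w'\rangle\ge-\rho\|w-w'\|^2$. All subgradients have norm at most $G$. Hence
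\[
d_{t+1}^2\le(1+2\eta\rho)d_t^2+4\eta^2G^2+4\eta Gd_t\mathbf 1\{i_t=i\}.
\]
For $c_t=e^{-\eta\rho(t-1)}d_t$, this implies $c_{t+1}^2\le c_t^2+4\eta^2G^2+4\eta Gc_t\mathbf 1\{i_t=i\}$. The index $i$ is used $K$ times, so $c=\max_{t\le T+1}c_t$ satisfies $c^2\le4\eta^2G^2T+4\eta GKc$. Thus $c\le2\eta G(\sqrt T+2K)$, which gives the stated $\epsilon$.

If $\eta\rho T\le1$, then $\rho\epsilon/G\lesssim T^{-1/2}+n^{-1}$. The bound on $\Gamma$ follows from Theorem~\ref{thm:main} and $\min\{1,(p/n)^{2/3}\}\le\sqrt{p/n}$.
\end{proof}

\end{document}
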